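\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\NE}{\textsc{ne}\xspace}
\newcommand{\key}{\operatorname{key}}
\newcommand{\E}{\mathbb{E}}

\title{The Sharp Constant for the Number of Non-Bridge Links of a Player in Large-Diameter Equilibria of the Network Creation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{sum classic network creation game}, each of $n$ players buys links at price $\alpha$ and also pays the sum of her distances to the others. \`Alvarez and Messegu\'e proved that, in a \emph{Nash equilibrium} (\NE) of diameter larger than a constant, no player owns more than $\max(R,2n/\alpha+6)$ non-bridge links, where $R$ is a constant. Their extremal example has a player with $n/\alpha-1$ such links. We show that, as $n/\alpha\to\infty$, the right leading constant in their theorem is $1+1/e$:

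(i) In every \NE of diameter at least $7$, every player owns at most $(1+1/e+o(1))\,n/\alpha$ non-bridge links.

(ii) There are equilibria, with both the diameter and $n/\alpha$ tending to infinity, in which some player owns $(1+1/e-o(1))\,n/\alpha$ non-bridge links.
\end{abstract}

\section{Introduction}

In the network creation game of Fabrikant et al.\ \cite{Fab}, selfish agents build a network by buying links at a common price, and each of them wants to be close to all the others. A basic structural question is how many links one agent can be paying for at equilibrium. Bridges must be left out of the count, since the centre of a star may own all of them. For the remaining links, \`Alvarez and Messegu\'e \cite{AM} gave an upper bound, valid for large diameter, and an example. The two are a factor of two apart. We determine how far their bound can be improved.

\subsection{Model and definitions}

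The game has a set $V$ of $n$ players and a price $\alpha>0$. Player $u$ chooses a set $s_u\subseteq V\setminus\{u\}$ and \emph{owns} a link to each of its members. The links form an undirected graph $G$ with distance $d(\cdot,\cdot)$. The cost of $u$ is $\alpha|s_u|+D(u)$, where $D(u)=\sum_z d(u,z)$. The profile is a \NE if every deviation of a single player has cost difference $\Delta C\ge0$. A link is a \emph{bridge} if its removal disconnects $G$. We write $d_u=d(u,\cdot)$ and $x^+=\max(x,0)$, and $N(u)$, $N[u]$ denote the open and closed neighbourhoods of $u$.

\subsection{Historical overview}

Degree bounds have long been used to study the price of anarchy of this game. The work of Albers et al.\ \cite{Alb} implies that the average degree of a biconnected component of a \NE is at most $2n/\alpha+4$. For $\alpha>n$, each player owns a bounded number of links of such a component \cite{AM18}. For general $\alpha$, Theorem 3.1 of \cite{AM} gives constants $R,D$ such that no player of a \NE of diameter larger than $D$ owns more than $\max(R,2n/\alpha+6)$ non-bridge links. The same paper observes that the clique of stars of \cite{Alb}, which has diameter three, allows $n/\alpha-1$. We know of no later improvement of either bound.

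Recently Alimi, Bil\`o, Gawendowicz and Lenzner \cite{ABGL} constructed equilibria of unbounded diameter with $\alpha=o(n)$, refuting the constant price of anarchy conjecture of \cite{Dem}. So the diameter hypothesis of \cite{AM} can be met when $n/\alpha$ is large. In their equilibria every player owns fewer than $n/\alpha$ links.

We use several earlier ideas. Replacing the links of a player by a few random ones comes from \cite{AM}. Counting the targets served by a single link, and the deviation that copies another player's neighbourhood, appear in \cite{ABGL}. Lenzner \cite{Len} treats best responses as facility location problems, where the role of the coverage ratio $1-1/e$ is classical \cite{Fei,GK}. Our construction also borrows from butterfly and lamplighter graphs and from the Kuratowski embedding into $\ell_\infty$.

\subsection{Our contribution}

(i) In Sect.~\ref{sec:up} we prove the bound $(1+1/e+\varepsilon)n/\alpha$ for diameter at least $7$ and $n/\alpha$ large in terms of $\varepsilon$ (Theorem~\ref{thm:up}). If $v$ exceeds it, then almost every node receives many links, and these are worth their price to their owners. By the symmetry of distances, this hands $v$ a profitable random deviation.

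(ii) In Sect.~\ref{sec:low} we show that $1+1/e$ cannot be lowered, however large the diameter and $n/\alpha$ are required to be (Theorem~\ref{thm:low}).

Hence the theorem of \cite{AM} holds with $2$ replaced by any constant above $1+1/e$, for suitable $R$ and $D$. It fails for every constant below $1+1/e$, whatever $R$ and $D$ are.

\section{The upper bound}\label{sec:up}

Consider a sequence of \NE graphs of diameter $d\ge7$ with $\Lambda=n/\alpha\to\infty$. Asymptotic notation refers to this sequence and is uniform over the nodes. For functions on $V$, write $f\lesssim g$ if $\sum_z(f(z)-g(z))^+=o(n)$. Since $x$ does not gain by buying a link to $y$,
\begin{equation}\label{eq:buy}
\sum_z\bigl(d_x(z)-d_y(z)-1\bigr)^+\le\alpha\qquad\text{for all }x,y.
\end{equation}
Let $\gamma=\Lambda^{-1/4}$, and let $\ell(z)$ be the least radius of a ball around $z$ with at least $\gamma n$ nodes. Only $o(n^2)$ pairs have $d(x,z)<\ell(z)$. Averaging \eqref{eq:buy} over one of its two nodes gives
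\begin{equation}\label{eq:ell}
d_x\lesssim\ell+1\quad\text{and}\quad\ell\lesssim d_x+1\qquad\text{for all }x.
\end{equation}

\begin{lemma}\label{lem:basic}
For every node $w$: (a) $|N[w]|\le\alpha$; (b) if $d(x,w)\ge2$, at most $\alpha/(d(x,w)-1)$ nodes have a shortest path to $x$ through $w$; (c) $G-w$ consists of one component $C_w$ and isolated nodes.
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from \eqref{eq:buy} with $y=w$, using for (a) a node $x$ with $d(x,w)\ge4$. In particular $\alpha>1$. For (c) we argue as in \cite{AM}. If a component $C$ of $G-w$ has $n-|C|>\alpha$, then $C\subseteq N(w)$ by (b). Deleting a link inside $C$ would cost its owner one distance unit, so $|C|=1$. At most one component has $n-|C|\le\alpha$.
\end{proof}

Let $k_w$ be the number of non-bridge links owned by $w$. Fix a shortest-path tree from each $w$, and call the subtree below a neighbour of $w$ a \emph{branch}.

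\begin{lemma}\label{lem:net}
Every $w$ has $k_w=O(\Lambda)$. Moreover, there is a set $X_w$ of $o(\Lambda)$ nodes such that, if $w$ replaces her non-bridge links by links to $X_w$, her new distances satisfy $d'\lesssim\ell+1$.
\end{lemma}
\begin{proof}
Let $J=\lceil\sqrt\Lambda\rceil$. Contracting the branches in $C_w$ gives a connected graph. Call a branch \emph{loose} if it starts with a non-bridge link owned by $w$. In the contracted graph, choose a maximal set of loose branches at distance more than $2J$ from each other and more than $J$ from all non-loose branches. If at least two are chosen, their balls of radius $J$ are disjoint, and each consists of more than $J$ loose branches. So at most $1+k_w/J$ are chosen. Put their roots in $X_w$. Every branch in $C_w$ is within $2J$ of a chosen or non-loose one, so $d'\le6Jd$ everywhere.

Add to $X_w$ a node $x$ with $d(x,w)\ge d/2$. By Lemma~\ref{lem:basic}(b), $d'\le d_x+1$ outside a set of at most $3\alpha/d$ nodes, and these contribute at most $18J\alpha=o(n)$. Thus $d'\lesssim d_x+1$, which gives $d'\lesssim d_w+2$ and $d'\lesssim\ell+2$. The equilibrium condition yields $(k_w-2-k_w/J)\alpha\le2n+o(n)$. Hence $k_w=O(\Lambda)$ and $|X_w|=O(J)$.

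Finally add $J$ uniformly random nodes. By Lemma~\ref{lem:basic}, at most $2\alpha n$ ordered pairs have a shortest path through $w$. So all but $4\alpha/\gamma=o(n)$ nodes $z$ have at least $\gamma n/2$ nodes within distance $\ell(z)$ in $G-w$. The sample misses these with probability at most $(1-\gamma/2)^J=o(1)$. For some sample, therefore, $d'\le\ell+1$ outside $o(n)$ nodes. Together with $d'\lesssim\ell+2$ this proves the claim.
\end{proof}

We will also let $w$ keep or buy other links besides $X_w$. If these give $d'\le d_y+c$ outside $o(n)$ nodes, with $c\in\{0,1\}$, then \eqref{eq:ell} takes care of the exceptions and $d'\lesssim\min(\ell+1,d_y+c)$.

For the rest of the section, suppose that a player $v$ has $k_v\ge(1+1/e+\varepsilon)\Lambda$, with $\varepsilon>0$ fixed.

\begin{proposition}\label{prop:weights}
There are weights $0\le\mu(z,u)\le(1+o(1))/\alpha$ such that:

(a) if $\mu(z,u)>0$, then $d(z,u)=\ell(u)-1$ and $\ell(u)\le d_v(u)$;

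(b) $\sum_u\mu(z,u)=1$ for all but $o(n)$ nodes $z$, and this sum is $0$ for the others;

(c) $\sum_z\mu(z,u)\le3$ for every $u$.
\end{proposition}
\begin{proof}
Let $z\notin N[v]$, and let $i_z$ be the number of non-bridge links that other players buy to $z$. Let $v$ replace her non-bridge links by links to $X_v$ and to the at most $k_z+i_z+1$ neighbours of $z$ in $C_z$. By Lemma~\ref{lem:basic} she gets $d'\lesssim d_z$. Separately, let $z$ replace her non-bridge links by links to $X_z\cup\{v\}$, which gives $d'\lesssim d_v+1$. Hence
\[
\alpha k_v+D(v)\le\alpha(k_z+i_z)+D(z)+o(n),\qquad \alpha k_z+D(z)\le n+D(v)+o(n).
\]
Adding these, $i_z\ge(1/e+\varepsilon-o(1))\Lambda$.

For a non-bridge link owned by $w\notin N[v]$, define its \emph{territory} as the set of nodes $u$ in its branch with $d_w(u)=\ell(u)\le d_v(u)$. Let $w$ delete those of her non-bridge links whose territory has fewer than $\alpha$ nodes, and buy $X_w\cup\{v\}$. Distances grow only in the deleted branches, and $d'\lesssim1+\min(\ell,d_v)$. Up to a total error of $o(n)$, the increase at $u$ is at most $2$ if $d_w(u)<\ell(u)$, at most $1$ if $u$ is in a deleted territory, and at most $0$ otherwise. So
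\[
\sum_{\text{non-bridge links of }w}(\alpha-|\text{territory}|)^+\le2\,|\{u:d_w(u)<\ell(u)\}|+o(n).
\]
Summed over $w$, the right side is $o(n^2)=o(\alpha n\Lambda)$. The players in $N[v]$ own $O(\alpha\Lambda)=o(n\Lambda)$ non-bridge links. Thus all but $o(n\Lambda)$ non-bridge links have a territory of size at least $(1-o(1))\alpha$; call these links \emph{good}.

All but $o(n)$ nodes $z$ receive at least $\Lambda/e$ good links. For such $z$, let $\mu(z,\cdot)$ be the average of the uniform distributions on their territories, and put $\mu(z,\cdot)=0$ otherwise. Then (a) and (b) hold. A node $u$ lies in at most one territory of each owner, so $\sum_z\mu(z,u)\le n\cdot(e/\Lambda)\cdot(1+o(1))/\alpha\le3$.
\end{proof}

\begin{lemma}\label{lem:levels}
There is an integer $r$ such that all but $o(n)$ nodes $z$ satisfy $\ell(z)\le r$ and $d_v(z)\ge r-1$.
\end{lemma}
\begin{proof}
Let $S_0=\{z:\ell(z)>d_v(z)\}$. Lemma~\ref{lem:net} and \eqref{eq:ell} give $\alpha k_v\le n+|S_0|+o(n)$, so $|S_0|\ge n/3$. Let $r-1$ be a median value of $d_v$ on $S_0$. By \eqref{eq:buy}, all but $o(n^2)$ pairs satisfy $\ell(x)\le d(x,z)\le d_v(z)+1$. At least $n/6$ nodes $z$ have $d_v(z)+1\le r$, which gives the first inequality. At least $n/6$ nodes $x$ have $\ell(x)\ge r$, which gives the second.
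\end{proof}

\begin{theorem}\label{thm:up}
For every $\varepsilon>0$ there is $\Lambda_0$ such that, in every \NE of diameter at least $7$ with $n/\alpha\ge\Lambda_0$, every player owns at most $(1+1/e+\varepsilon)n/\alpha$ non-bridge links.
\end{theorem}
\begin{proof}
Otherwise there are a sequence and players $v$ as above. By Lemma~\ref{lem:levels}, all but $o(n)$ nodes lie in one of the following subsets of $V\setminus\{v\}$:
\[
S=\{\ell=r,\ d_v=r-1\},\qquad T_1=\{\ell=r\le d_v\},\qquad T_2=\{\ell\le r-1\le d_v\}.
\]
Put $x_z=\sum_{u\in T_2}\mu(z,u)$ and $y_z=\sum_{u\in T_2}\mu(u,z)\le3$. By Proposition~\ref{prop:weights}, $\mu(z,\cdot)$ vanishes on $S$. Up to errors that sum to $o(n)$, it has mass $1-x_z$ on $T_1$, and
\begin{equation}\label{eq:xy}
\sum_{z\in T_1}y_z=\sum_{z\in T_2}(1-x_z).
\end{equation}
We omit such errors from now on, since the bounds below are Lipschitz in these quantities.

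Let $\tau=2/5$. Player $v$ replaces her non-bridge links by $X_v$ and a random sample. The sample contains each node of $T_1$ with probability $1-e^{-1/\alpha}$ and each node of $T_2$ with probability $1-e^{-\tau/\alpha}$, independently. Its expected price is at most $|T_1|+\tau|T_2|$. A path of length at most $r-1$ from a sampled node to $z\in S\cup T_1\cup T_2$ avoids $v$, so it survives the deviation.

By Proposition~\ref{prop:weights}, $z$ has at least $\alpha x_z$ nodes of $T_2$ within distance $r-2$, and at least $\alpha(1-x_z)$ nodes of $T_1$ at distance $r-1$. If $z\in T_1$, it also has at least $\alpha y_z$ nodes of $T_2$ at distance exactly $r-1$. If $z\in S$, then $y_z=0$. Hence, for $z\in S\cup T_1$,
\[
\E d'(z)\le r-1+e^{-\tau x_z}+e^{-\tau x_z-(1-x_z)-\tau y_z}\le r+\frac1e-\frac{y_z}{14}.
\]
For $y_z=0$ the last step follows from convexity in $x_z$ and $2e^{-\tau}<1+1/e$. In general use also $e^{-\tau x-(1-x)}\ge1/e$ and $1-e^{-\tau y}\ge y/5$ for $0\le y\le3$. For $z\in T_2$ we have $\E d'(z)\le r-1+e^{-\tau x_z}$.

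Now charge each node its expected price and its expected increase in distance, and move the terms $y_z/14$ to $T_2$ using \eqref{eq:xy}. A node of $S\cup T_1$ is charged at most $1+1/e$. A node of $T_2$ is charged at most $\tau+e^{-\tau x_z}-(1-x_z)/14$, which by convexity is below $1.33<1+1/e$. The remaining nodes contribute $o(n)$ by \eqref{eq:ell}. Thus $\alpha k_v\le(1+1/e)n+o(n)$, a contradiction.
\end{proof}

\section{Equilibria that attain the bound}\label{sec:low}

The last proof suggests what an extremal network should look like. Almost all distances equal some $r$, but $v$ is at distance $r-1$ from a set $S$ of about $(1-1/e)n$ nodes. If $v$ gives up her links, she loses $|S|$. She then pays for new links and for the nodes that they leave beyond distance $r$, and this must cost her at least about $2n/e$. The total is $(1+1/e)n$. We proceed in three steps:

(1) We build a digraph and a random family of balls in it. The balls of the neighbours of any vertex cover everything, yet no set of balls gives $v$ a cheaper option (subsection \ref{sub:gadget}).

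(2) We take many copies of the digraph, and add a vanishing fraction of auxiliary nodes that turn these sets into true balls of radius $r-1$ (subsections \ref{sub:network} and \ref{sub:dist}).

(3) We check all deviations (subsection \ref{sub:dev}).

\begin{theorem}\label{thm:low}
For all $\varepsilon_0>0$ and $D$ there is a \NE with diameter at least $D$ and $n/\alpha\ge D$ in which some player owns at least $(1+1/e-\varepsilon_0)n/\alpha$ non-bridge links.
\end{theorem}

The parameters are chosen in this order, each small or large enough in terms of the previous ones: a small rational $\varepsilon\le10^{-3}$, a small $\theta\le\varepsilon/8$, a large prime $q$, a large power $K$ of $q$, and large integers $M$ and $W$. Put $m=q+1$ and $r=4q$. In this section $o(1)$ tends to $0$ as $q\to\infty$, and constants in $O_q(\cdot)$ may depend on $\varepsilon,\theta,q$. Thus $O_q(1/K)=o(1)$.

\subsection{A random relation between two copies of a digraph}\label{sub:gadget}

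Let $A$ be a vector space over $\mathbb F_q$ with $K$ elements, called \emph{letters}. A \emph{register} is a matrix $\omega\in\mathbb F_2^{A\times A}$ such that $\sum_{a,b}\omega_{ab}(\mathbf e_a+\mathbf e_b)=\mathbf e_0+\mathbf e_c$ in $\mathbb F_2^A$ for some letter $c$. This letter is unique, and we call it $f(\omega)$. \emph{Writing} $b$ on $\omega$ flips the entry $(f(\omega),b)$. This changes only column $b$ and produces a register with letter $b$. Each register arises in this way from exactly one register with any given letter.

The vertices of the digraph $\Gamma$, called \emph{cells}, are the tuples $x=(\varphi;\omega_0,\dots,\omega_{4q-1})$ of a \emph{phase} $\varphi=\varphi(x)\in\mathbb Z_{4q}$ and $4q$ registers. An arc writes any letter on $\omega_\varphi$ and increases the phase by one. All indegrees and outdegrees equal $K$. We put $x_t=\omega_{\varphi-t}$, the $t$-th most recent register. Neighbourhoods and the distance $d_\Gamma$ ignore orientation. Let $x^*$ have phase $-\varphi$ and $i$-th register $\omega_{-1-i}^{\mathsf T}$. The involution $x\mapsto x^*$ reverses all arcs.

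Two distinct cells have at most one common neighbour. Indeed, a common out-neighbour forces them to differ only in $\omega_\varphi$, and there only in the column of the written letter. A common in-neighbour is symmetric, with $\omega_{\varphi-1}$. The middle cell of a directed path of length two is determined by its ends.

Choose a uniform $\sigma\in\mathbb Z_q$. Independently for each ordered pair of phases and each $t\in[m]$, choose a uniform affine hyperplane $\Pi_t\subset A$, independent uniform points $\xi_t(1),\dots,\xi_t(q)\in\Pi_t$, and a uniformly random function $H_t$ from the views defined next to $[q]$. Cells $(a,b)$ form a \emph{gate pair} if $\varphi(a)-\varphi(b)\equiv\sigma\pmod q$ and, with the choices made for $(\varphi(a),\varphi(b))$,
\begin{equation}\label{eq:gate}
f(a_t)+f(b_{m+1-t})=\xi_t\bigl(H_t(\mathrm{view}_t(a,b))\bigr)\qquad(t=1,\dots,m),
\end{equation}
where the terms $f(a_m)$ and $f(b_m)$ are omitted. Here $\mathrm{view}_t(a,b)$ is the pair $(a,b)$ with the following entries replaced by blanks:
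\begin{itemize}
\item all of $a_t$ and of $b_{m+1-t}$;
\item for $s<t$, the columns of $a_s$ indexed by the translate of $\Pi_s$ through $f(a_s)$;
\item for $s>t$, the columns of $b_{m+1-s}$ indexed by the translate of $\Pi_s$ through $f(b_{m+1-s})$.
\end{itemize}
The members of gate pairs are the \emph{gates} of their respective sides. Define
\[
\rho(x,z)=\max\{m-d_\Gamma(x,a)-d_\Gamma(z,b):(a,b)\text{ is a gate pair}\}.
\]
The distribution of this construction is symmetric in its two sides.

\begin{lemma}\label{lem:gadget}
Fix a cell $z$ and let $B=\{x:\rho(x,z)\ge1\}$.

(a) Every cell has an out-neighbour in $B$. In particular $\rho\ge0$.

(b) $\Pr[x\in B]\le(1+o(1))/K$, $\Pr[\rho(x,z)\ge2]=O_q(K^{-2})$ and $\Pr[x\text{ is a gate}]=O_q(1/K)$.

(c) For each arc $x\to y$, with probability at least $(1-o(1))/K$ we have $B\cap N[x]=\{y\}$ and $x$ is not a gate.

(d) For each set $X$ of at most $10K$ cells there are $\lambda_1,\lambda_2,\lambda_0\ge0$, independent of $z$ and with sum $|X|/K$, such that
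\[
\Pr[B\cap X=\emptyset]\ge(1-\lambda_1)^+e^{-\lambda_0}-o(1)\tfrac{|X|}K,\qquad
\Pr[B\cap X^*=\emptyset]\ge(1-\lambda_2)^+e^{-\lambda_0}-o(1)\tfrac{|X|}K.
\]
\end{lemma}
\begin{proof}
We begin with two observations about a pair of walks, from $x$ to $a$ and from $z$ to $b$.

(A) \emph{For $1\le i\le q$, exactly one pair of forward walks of lengths $i$ and $m-i$ satisfies \eqref{eq:gate}.} Each equation contains exactly one newly written letter and confines it to a known translate of $\Pi_t$. Restrict the letters to these translates. For $t\le i$, the blanks then hide every write except those on $a_{t+1},\dots,a_i$. So equations $i,i-1,\dots,1$ determine their letters in turn. Symmetrically, so do equations $i+1,\dots,m$.

(B) A \emph{pattern} specifies the lengths of the two walks, with sum at most $m$, and the direction of each step. There are $O_q(1)$ patterns, and each determines the final phases. If the walks have $i$ and $j$ forward steps, then $a_t$ is untouched for $i<t\le q$, and $b_t$ is untouched for $j<t\le q$. So the left sides of the equations with $i<t\le m-j$ are \emph{fixed} by $x$, $z$ and the pattern. The same holds for equation $1$ if $i=0$, and for equation $m$ if $j=0$. A fixed left side lies in $\{\xi_t(1),\dots,\xi_t(q)\}$ with probability at most $q/K$, independently for different $t$.

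(a) For forward walks of lengths $i$ and $m-i$, the phase condition reads $2i\equiv\sigma+m+\varphi(z)-\varphi(x)\pmod q$. It has exactly one solution $i\in[q]$. The first step from $x$ given by (A) leads to $B$.

(b) By (B), patterns with at most $m-2$ forward steps reach a gate pair with total probability $O_q(K^{-2})$. This covers the event $\rho\ge2$. The other ways to get $\rho\ge1$ are forward walks of lengths $i$ and $q-i$, for $0\le i\le q$. Each meets the phase condition with probability $1/q$. Its equation $i+1$ is fixed, and as in (A) the view of that equation is determined by $x$, $z$ and the other hyperplanes. So the equation holds with probability $1/K$, and the total is at most $(1+1/q)/K$. Finally, a gate satisfies equation $1$ for one of $4q$ phase pairs.

(c) Fix $\sigma$, and let $\Phi$ be the phase pair used in (a). The first step from $x$ is determined by equation $i$, whose right side is uniform. So it goes to $y$ with probability $1/K$. Any other member of $B\cap N[x]$ gives another pair of walks, of total length at most $m$, from $(x,z)$ to a gate pair. Only the forward pattern of (a) reaches $\Phi$, so by (A) these walks end at another phase pair. Their pattern has fewer than $m$ forward steps or an empty walk, so it has a fixed equation. Likewise, $x$ being a gate requires a fixed equation at a phase pair other than $\Phi$. These necessary conditions have total probability $O_q(1/K)$ and are independent of the choices made for $\Phi$.

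(d) It suffices to prove the bounds with an additive error $\zeta=o(1)$. Indeed, when $|X|/K\le\sqrt\zeta$ we can take $\lambda_0=|X|/K$ and use (b).

A \emph{forward cluster} is a maximal set of cells that agree in their phase $\varphi$ and in all registers but $\omega_{\varphi-1}$. \emph{Backward clusters} are defined with $\omega_\varphi$ instead, and $*$ exchanges the two kinds. A cluster is \emph{heavy} if it contains at least $K/q$ cells of $X$. At most $10q$ clusters of each kind are heavy. Split $X$ into a set $X_1$ covered by heavy forward clusters, a set $X_2$ covered by heavy backward clusters, and a set $X_0$ that meets no heavy cluster. Put $\lambda_s=|X_s|/K$. By symmetry we need only treat $B\cap X$.

By the proof of (b), up to probability $o(1)$ only the forward walks of lengths $i$ and $q-i$ with $1\le i<q$ matter. Fix $\sigma$. Each phase of $x$ admits at most one such $i$, and different phases lead to different phase pairs. Equation $i+1$ becomes
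\[
f(x_1)+f(z_1)=\xi_{i+1}(H_{i+1}(\mathrm{view})).
\]
Its left side is constant on a backward cluster, so $X_2$ is hit with probability $O_q(1/K)$.

The view depends only on $z$, the forward cluster of $x$, and the hyperplanes other than $\Pi_{i+1}$. Two forward clusters of equal phase differ in some entry outside $x_1$. The blanked columns of $a_s$, for $s\le i$, form a uniform hyperplane that is the same for both clusters. So that entry is blanked with probability at most $1/q$. Say that two clusters \emph{collide} if they have the same phase and the same value of $H_{i+1}$. This has probability at most $2/q$, even given $\Pi_{i+1}$.

Let $Y_1,Y_2,\dots$ be the nonempty intersections of $X_1\cup X_0$ with forward clusters. Each lies in $X_1$ or in $X_0$. Let $A_s$ be the fraction of $\Pi_{i+1}$ occupied by the letters $f(x_1)+f(z_1)$ with $x\in Y_s$, and let $A_s=0$ if the phase admits no $i$. Two distinct letters both lie in $\Pi_{i+1}$ with probability at most $q^{-2}$, so $\E A_s\le|Y_s|/K$ and $\operatorname{Var}A_s\le q|Y_s|/K^2$. Reveal the points $\xi$ last. No $Y_s$ is hit with conditional probability at least
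\[
\prod_{\text{collision classes}}\Bigl(1-\sum_{s\text{ in the class}}A_s\Bigr)^+\ \ge\ \prod_s(1-A_s)-\min\Bigl(1,\sum_{s<s'\text{ colliding}}A_sA_{s'}\Bigr).
\]
The subtracted term has expectation at most $\E\min(1,\frac2q(\sum A_s)^2)\le\sqrt{2/q}\,\E\sum A_s=o(1)$. By the variance bound, the at most $10q$ factors from $X_1$ have product at least $(1-\lambda_1)^+$, up to an error of expectation $o(1)$. The factors from $X_0$ have product at least $e^{-\sum A_s}-\sum A_s^2$, with sums over those factors. Here $\E\sum A_s^2\le10(1/q+q/K)$, and $\E e^{-\sum A_s}\ge e^{-\lambda_0}$ by Jensen's inequality.
\end{proof}

We need two simpler random sets of cells. A \emph{sparse set} contains each cell independently with probability $1/(4K)$. A \emph{dominating set} is
\[
\{x:\ \varphi\equiv\varphi_0\text{ or }\varphi_0+1\ (\mathrm{mod}\ 4),\ \ f(\omega_{\varphi-1})+f(\omega_\varphi)=c\},
\]
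with $\varphi_0$ and $c$ uniform. It contains each cell with probability $1/(2K)$, and every cell has a neighbour in it. A cell $y$ is \emph{exposed} by a set if $N[y]$ misses the set.

\subsection{The network}\label{sub:network}

\paragraph{Groups.} Take $M$ \emph{groups}, each a $W$-fold cover of $\Gamma$ of girth more than $4r$. Thus each cell becomes a \emph{fibre} of $W$ nodes and each arc becomes a perfect matching. Such covers exist for arbitrarily large $W$, because free groups are residually finite. Each arc is bought by its tail. The $n_0$ nodes of the groups are the \emph{bulk}. The number of other nodes will not depend on $W$. Fix a rational $\beta\in[1/e-\varepsilon,1/e]$ and put
\[
\delta=1-\beta-\varepsilon,\quad \alpha=(1-2\varepsilon)\frac{\beta n_0}K,\quad \kappa=1+\frac1e-20\varepsilon,\quad k=\Bigl\lfloor\frac{\kappa n_0}\alpha\Bigr\rfloor,\quad L=\lfloor\theta K\rfloor .
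\]
Each group gets a \emph{part} in $[L]$, an \emph{index} in $[k]$, and a \emph{class} $S$, $T$ or $U$. Each pair of a part and an index is given to equally many groups, and these are divided among the classes in proportions $\delta:\beta:\varepsilon$. Each index accounts for $n_0/k\le3\alpha/4$ nodes. Those of class $S$ and index $i$ form a set $S_i$, with $|S_i|\le0.48\alpha$.

\paragraph{Schemes.} Each pair of distinct groups $g,u$ independently gets a function $\rho_{gu}(x,z)=\rho_{ug}(z,x)$ on pairs of cells, and gates on both sides. If at least one of the groups has class $U$, the pair is \emph{special} with probability $\varepsilon$. All other pairs are \emph{ordinary}.
\begin{itemize}
\item An ordinary pair uses a fresh copy of $\rho$ and its gates. The cells of $g$ are first transformed by $*$ if $u$ has class $S$, and those of $u$ if $g$ has class $S$.
\item For a special pair, let $B_{gu}$ be a sparse set if $u$ has class $U$, and a dominating set otherwise. Choose $B_{ug}$ independently by the same rule. Put $\rho_{gu}(x,z)=\mathbf 1[x\in B_{gu}]+\mathbf 1[z\in B_{ug}]$. The gates of $g$ are the cells in $B_{gu}$ or exposed by it, and likewise for $u$.
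\end{itemize}
In both cases $\rho_{gu}$ takes values in $[0,m]$ and is $1$-Lipschitz in each variable, and $\Pr[\rho_{gu}(x,z)\ge1]\le(1+o(1))/K$. Moreover,
\begin{equation}\label{eq:reach}
\text{for all }x,z\text{ there are gates }a,b\text{ with }d_\Gamma(x,a)+d_\Gamma(z,b)\le\rho_{gu}(a,b).
\end{equation}

\paragraph{Hubs.} Hubs are nodes that buy nothing. There are four kinds.
\begin{enumerate}
\item A \emph{core hub} $(g,j,y)$ for each group $g$, part $j$ and cell $y$. Every node in the fibre of $y$ in $g$ buys a link to it.
\item Hubs $v_1,\dots,v_k$. The distinguished player $v$ buys a link to each of them, and has no other links.
\item A \emph{relay hub} for each position. A \emph{position} is a possibly empty sequence $P=((c_1,s_1),(c_2,s_2),\dots)$ of core hubs $c_i$ and integers $i+1\le s_i\le r$.
\item An \emph{item hub} $(I,y)$ for each item $I$ and cell $y$. An \emph{item} is a tuple $(P,l,j,\tau,\tau')$ of a position, a length $l\in\{2,3\}$, a part and two tags. A \emph{tag} is a core hub or an element of $\{0,\dots,L\}\times\mathbb F_Q$.
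\end{enumerate}
Core hubs and item hubs are called \emph{cell hubs}; each has a part and a cell. With $q$ and $K$ fixed, the number of positions is polynomial in $M$. So we can choose a prime $Q>L$, polynomial in $M$, for which there are at most $Q^3/2$ hubs.

Every hub has a tag in each part. For a core hub it is the hub itself. The other hubs $h$ get distinct polynomials $\pi_h$ of degree at most $2$ over $\mathbb F_Q$. The tag of such an $h$ in part $j$ is $(j_h,\pi_h(j))$, where $j_h$ is the part of $h$ for an item hub and $0$ otherwise. Thus two hubs have equal tags in at most two parts. Choosing the polynomials greedily, we ensure that the tag of an item hub in its own part differs from both tags of its item.

\paragraph{Keys and codes.} Let $p=4/(\varepsilon K)$. Each tag $\tau$ gets a random set $\key(\tau)$ of groups of class $U$. If $\tau$ is a core hub of $g$, include each such $u$ for which $\{g,u\}$ is special with probability $p/\varepsilon$. For other tags, include each such $u$ with probability $p$. These choices are independent. For a hub $h$, let $\key(h)$ consist of the groups $u$ that lie in the key of the tag of $h$ in the part of $u$.

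Fix an arc $y_0\to y_1$ of $\Gamma$. An item $(P,l,j,\tau,\tau')$ assigns to each group $u$ of part $j$ a set of cells, its \emph{code}, and declares some cells \emph{exposed}:
\begin{itemize}
\item If $u$ has class $T$, the code is a copy $B_u$ of the set $B$ of Lemma~\ref{lem:gadget}. If $u$ has class $S$, it is a copy $B_u$ of $B^*$. The set $B_u$ is drawn once for $u$ and shared by all items. No cell is exposed.
\item If $u$ has class $U$, draw a fresh sparse set. If $u\notin\key(\tau)\cup\key(\tau')$, this set is the code, and the exposed cells are those it exposes. Otherwise the code is empty and all cells are exposed, except $y_0$ when $u\in\key(\tau)$ and $y_{l-2}$ when $u\in\key(\tau')$.
\end{itemize}

\paragraph{Depths.} Each node $w$ gets a function $F_w\ge0$ on the bulk, and $r-F_w$ will be a lower bound for its distances. In formulas we identify a bulk node with its cell. Put $F_v=\mathbf 1_S$. Let $x$ be a node of $g$ with cell $y$, and let $c=(g,j,y)$. On $g$ put $F_x=(r-d_\Gamma(y,\cdot))^+$ and $F_c=(r-1-d_\Gamma(y,\cdot))^+$. On a group $u\ne g$ put $F_x=\rho_{gu}(y,\cdot)$ and
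\[
F_c=\begin{cases}\rho_{gu}(y,\cdot)+1&\text{if $c$ \emph{serves} $u$,}\\(\rho_{gu}(y,\cdot)-1)^+&\text{otherwise.}\end{cases}
\]
Here $c$ serves $u$ if $u\in\key(c)$, or if $u$ has part $j$ and $y$ is a gate of $g$ for the pair $\{g,u\}$.

For a position put $F_P=\max(0,\max_i(F_{c_i}-s_i))\le r-3$. Each non-core hub $h$ has a position $P$, which is empty for $v_i$. We let $F_h$ be the maximum of $F_P$ and the \emph{demand} of $h$. The demand is constant on each group $u$:
\begin{itemize}
\item It is $2$ if $h=v_i$ and $u\subseteq S_i$, or if $h=(I,y)$ and $y$ is in the code of $I$ for $u$.
\item Failing that, it is $1$ if $u\in\key(h)$, or $h=v_i$ and $u$ has index $i$, or $h=(I,y)$ and $y$ is exposed for $u$.
\item Otherwise it is $0$.
\end{itemize}

\paragraph{Connectors.} Let $\|\cdot\|$ be the maximum norm. Consider all hubs $h\ne h'$, lengths $l\in\{2,3\}$ and positions $P$ with
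\begin{equation}\label{eq:conn}
\|F_h-F_{h'}\|\le l,\qquad\|F_h-F_P\|\le2,\qquad\|F_{h'}-F_P\|\le2 .
\end{equation}
For each such quadruple add a \emph{connector}, a copy of $\Gamma$ whose arcs are bought by their tails. In part $j$ the connector \emph{uses} the item $I_j=(P,l,j,\tau,\tau')$, where $\tau,\tau'$ are the tags of $h,h'$ in part $j$. Its node $y$ buys a link to $(I_j,y)$ for every $j$. In addition, $y_0$ buys a link to $h$ and $y_{l-2}$ buys a link to $h'$. These two links are the \emph{attachments}, and they create a path of length $l$ from $h$ to $h'$.

By the choice of tags, $h$ and $h'$ are not hubs of any $I_j$, and two connectors share at most two items. For a node $x$ of the connector put $F_x=\max_w(F_w-d^\circ(x,w))^+$. Here $w$ ranges over the hubs adjacent to the connector, and $d^\circ$ is the distance through the connector.

This completes the network. The nodes of groups and connectors are called \emph{regular}. Each owns $K$ arcs, $L$ links to its own cell hubs, and at most two attachments.

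\subsection{Distances}\label{sub:dist}

\begin{lemma}\label{lem:path}
If $h$ is a hub, $c$ is a core hub, and $t\in[10,r]$ is an integer with $\|F_h-F_c\|\le t$, then $d(h,c)\le t$.
\end{lemma}
\begin{proof}
Let $G_s=\max(0,F_h-s,F_c-(t-s))$. Then $G_0=F_h$, $G_t=F_c$ and $\|G_s-G_{s'}\|\le|s-s'|$. For $2\le s\le t-2$ we have $G_s=F_{P_s}$ for a position $P_s$, obtained as follows. If $h$ is a core hub, list $(h,s)$ and $(c,t-s)$ in order of their integers. Otherwise, list $(c,t-s)$ followed by the position of $h$ with all integers increased by $s$, and discard the terms whose integer exceeds $r$. The demand of $h$ disappears because $s\ge2$.

Go from $0$ to $t$ in steps of $2$, with one interior step of $3$ if $t$ is odd. Place $h$ at $0$, $c$ at $t$, and the relay hub of $P_s$ at each intermediate stop $s$. Relay hubs have demand at most $1$. So consecutive hubs satisfy \eqref{eq:conn}, with $l$ the length of the step and $P=P_s$ for any $s\in[2,t-2]$ within $2$ of both stops. Hence they are equal or joined by a connector.
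\end{proof}

\begin{proposition}\label{prop:dist}
Let $z$ be a bulk node and $w$ any node. Then $d(w,z)\ge r-F_w(z)$. If $w$ is not in the group of $z$, then $d(w,z)\le r$. If $z\in S$, then $d(v,z)=r-1$.
\end{proposition}
\begin{proof}
We have $F_z(z)=r$, so the lower bound follows if $\|F_w-F_{w'}\|\le1$ on every link $ww'$. For links that do not meet a connector this is immediate from the definitions. Any two hubs adjacent to a connector satisfy $\|F_w-F_{w'}\|\le d^\circ(w,w')$, by \eqref{eq:conn} and because demands are at most $2$. So the formula for $F_x$ is a $1$-Lipschitz extension to the connector.

For the upper bounds, let $u$ be the group of $z$, and let $c$ be a core hub adjacent to $z$. Let a hub $h$ have demand $i$ on $u$, taking $i=0$ for a core hub. Then $\|F_h-F_c\|\le r-1-i$, so $d(h,z)\le r-i$ by Lemma~\ref{lem:path}. This settles the hubs and $v$.

Next let $c=(g,j,a)$ serve $u$, let $c'=(u,j',b)$ serve $g$, and put $t=r-2-\rho_{gu}(a,b)$. The Lipschitz property of $\rho_{gu}$ gives $F_{c'}-F_c\le t$ on $u$ and $F_c-F_{c'}\le t$ on $g$. All other differences are at most $m+1\le t$. Hence $d(c,c')\le t$, and \eqref{eq:reach} settles the bulk nodes. If $u\in\key(c)$, the pair is special, and some gate $b$ of $u$ has $d_\Gamma(z,b)\le\mathbf 1[b\in B_{ug}]\le\rho_{gu}(a,b)$. So $d(c,z)\le r-1$. Thus every hub is within $r-1$ of the groups in its key.

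Finally let $w$ lie in a connector, and consider the item it uses in the part of $u$. Either $N[w]$ contains a node of the code, whose hub has demand $2$; or $w$ is exposed, and its own hub has demand $1$; or $w$ is attached to a hub with $u$ in its key. In each case $d(w,z)\le r$.
\end{proof}

The diameter is therefore between $r$ and $2r$. No link of $v$ is a bridge, since Lemma~\ref{lem:path} joins all the $v_i$ to a fixed core hub by paths that avoid $v$.

\subsection{No player deviates}\label{sub:dev}

\paragraph{Fixing the random choices.} Consider any $20K$ nodes, counting among the nodes the members of all potential connectors. Their depths involve $O(rK)$ groups, through their own groups, attached hubs and positions. On any other group $u$, these depths are determined by the schemes between $u$ and those groups, and by the keys and codes at $u$. These data are independent for different $u$. The number of such collections of nodes, up to fibres, is polynomial in $M$. By Hoeffding's inequality, for large $M$ we can fix an outcome, independent of $W$, in which every count of bulk nodes made below is within $n_0/K^3$ of its expectation. So we may argue with probabilities for one target $z$ in a group $u$.

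By Lemma~\ref{lem:gadget}(b) and $L=\lfloor\theta K\rfloor$, each node $w\notin\{v,v_1,\dots,v_k\}$ has an \emph{exceptional set} of $O_q(n_0/K^2)=o(\alpha/r)$ targets with the following property. Outside it $F_w\le1$, and $F_w(z)=1$ only if:
\begin{itemize}
\item $w$ lies in a group $g$ and $\rho_{gu}(w,z)\ge1$; or
\item $w$ is a hub with $u\in\key(w)$, or a cell hub of the part of $u$ whose cell is exposed for $u$ (in both cases $u$ has class $U$); or
\item $w$ lies in a connector, and either it is in the code for $u$, or it is attached to some $v_i$ and $z\in S_i$.
\end{itemize}
Indeed, for a core hub we discard its own group, the targets with $\rho_{gu}\ge2$ or depth at least $2$, and the groups of its part for which its cell is a gate of an ordinary pair. The support of any $F_P$ lies in fewer than $r$ such sets. For another hub we discard this support and the targets of demand $2$. For a connector we discard the support of $F_P$ and the exceptional sets of $h$ and $h'$. This one set works for all nodes of the connector.

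Let a player $x$ delete a set $Z$ of links and buy links to a set $X$ of new nodes. Say that $w$ \emph{covers} $z$ if $F_w(z)\ge1$, and that $z$ is \emph{lost} if no neighbour of $x$ covers it after the deviation. A path that starts with a kept link is no shorter than the old distance. A path to $z$ whose first step goes to $w$ has length at least $r+1-F_w(z)$. The non-bulk nodes and the group of $x$, if any, contribute only $o(\alpha)$. So Proposition~\ref{prop:dist} gives
\begin{equation}\label{eq:dev}
\Delta C\ge\alpha(|X|-|Z|)+|\{\text{lost targets}\}|-\sum_{v_i\in X}|S_i|-o(\alpha)(|X|+1).
\end{equation}
The error term also lets us ignore the exceptional sets of the nodes of $X$ and of the connector of $x$. Since $|S_i|\le0.48\alpha$, inequality \eqref{eq:dev} shows that \emph{no hub has a profitable deviation}.

\begin{lemma}\label{lem:v}
The player $v$ has no profitable deviation.
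\end{lemma}
\begin{proof}
Let $v$ delete $\psi k$ links. By \eqref{eq:dev} we may assume $\psi\ge1/k$. We count only targets of classes $S$ and $T$ with a deleted index. No kept link covers them. Those in $S$ were at distance $r-1$, so each adds one further unit to \eqref{eq:dev}, whether or not it is lost.

Disregard the groups $u$ for which $B_u$ meets $\{y_0,y_1\}$, an $o(1)$ fraction within each index. Then a purchased hub, or a purchased connector node with cell $y_0$ or $y_1$, covers at most $0.96\alpha+o(\alpha)$ counted targets. Removing such nodes from $X$ only lowers our estimate. As $k<4K$, we may then assume $|X|\le10K$.

Split $X$ into blocks: one for each group, and one for all connector nodes together. The blocks cover $z$ independently. Apply Lemma~\ref{lem:gadget}(d) to the set of cells of each block $X'$. A group forms a special pair with $u$ with probability at most $\varepsilon$, and then its block covers $z$ with probability at most $|X'|/K$. So the bounds of (d) hold for $X'$ with error $(\varepsilon+o(1))|X'|/K$. Multiplying them, we find $\lambda_1,\lambda_2,\lambda_0\ge0$, with sum $\lambda\le|X|/K$, such that
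\[
\frac{\Delta C}{n_0}\ge(1-3\varepsilon)\beta\lambda+\psi\Bigl(-\kappa+\delta+e^{-\lambda_0}\bigl(\beta(1-\lambda_1)^++\delta(1-\lambda_2)^+\bigr)-11\varepsilon\Bigr).
\]
We claim that
\[
\frac\lambda e+e^{-\lambda_0}\Bigl(\frac1e(1-\lambda_1)^++\Bigl(1-\frac1e\Bigr)(1-\lambda_2)^+\Bigr)\ge\frac2e .
\]
The left side is nondecreasing in $\lambda_1$, so take $\lambda_1=0$. It is affine in $\lambda_2$ on $[0,1]$ and increasing afterwards. At $\lambda_2=0$ it equals $\lambda_0/e+e^{-\lambda_0}\ge2/e$. At $\lambda_2=1$ it equals $(1+\lambda_0+e^{-\lambda_0})/e\ge2/e$. This proves the claim.

Now $\psi\le1$, $\beta\ge(1-3\varepsilon)/e$ and $\delta\ge(1-2\varepsilon)(1-1/e)$. Hence
\[
\Delta C\ge\psi n_0\bigl((1-6\varepsilon)(1+1/e)-11\varepsilon-\kappa\bigr)>0.\qedhere
\]
\end{proof}

A \emph{twin swap} by a bulk node replaces an out-neighbour by another node of the same fibre.

\begin{lemma}\label{lem:twin}
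A deviation made only of twin swaps is not profitable.
\end{lemma}
\begin{proof}
Let $x$ deviate, and let $y$ be its cell. Contract all fibres. A walk of the contracted graph that visits a non-bulk node lifts to a walk of $G$ with any prescribed endpoints in its end fibres. Hence twin swaps shorten no distance to a node outside the group of $x$.

For a cell $z$ of that group, let $t(z)\le2r$ be the length of a shortest contracted walk from $y$ to $z$ through a non-bulk node. Suppose that a node with cell $z$ is at distance less than $t(z)$ after the deviation. A shortest path to it stays in the group. It does not return to the fibre of $y$, because a hub reaches that fibre in two steps. So the path projects to a non-backtracking walk of $\Gamma$, and it is determined by this walk. The total saving relative to $t$ is thus at most $\sum(t(\text{end})-\text{length})^+$, summed over the non-backtracking walks from $y$. The original strategy attains this sum, since the girth exceeds $4r$.
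\end{proof}

\begin{lemma}\label{lem:reg}
No regular player $x$ has a profitable deviation.
\end{lemma}
\begin{proof}
Nodes of one fibre have the same depth, and the same distances outside their group. So in \eqref{eq:dev} we may treat a twin swap as keeping the link. Apart from twin swaps, let $x$ delete $a$ arcs, $a'$ links to its own cell hubs and $s\le2$ attachments. Let it buy $b$ regular nodes and $b'$ other nodes. Put $\Sigma=a+a'+b+b'$. By Lemma~\ref{lem:twin} we may assume $\Sigma+s\ge1$. Let $Y$ be the new neighbourhood of $x$.

If $x$ buys $v_i$, we charge only $\alpha/4$ for it. The other $3\alpha/4$ pays for the term $|S_i|$ and lets us ignore that $v_i$ covers the targets of index $i$ in $T\cup U$. If $x$ is attached to some $v_i$, we omit the groups of index $i$, which changes the counts below by a factor $1-o(1)$. By \eqref{eq:dev} we may assume $b\le1.1K$ and $b'\le6K$. We now count three disjoint sets of lost targets.

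\emph{(1) Targets of class $T$.} If $x$ lies in a group $g$, count only the groups $u$ with $\{g,u\}$ ordinary. In either case at least $(1-\varepsilon-o(1))\beta n_0$ targets are considered. By Lemma~\ref{lem:gadget}(c), the head of each arc is the only old neighbour that covers some $(1-o(1))/K$ fraction of them. A purchased regular node covers at most a $(1+o(1))/K$ fraction, and other purchases cover none. So at least $(1+\varepsilon)\alpha(a-b)^+-o(\alpha)\Sigma$ are lost. Together with the price $\alpha(b-a)$, this contributes at least $\varepsilon\alpha|a-b|-o(\alpha)\Sigma$.

\emph{(2) Targets of class $U$ outside the keys.} Fix a part $j$. Let $a_j\in\{0,1\}$ indicate whether $x$ deletes its own cell hub of part $j$, and let $b_j$ count the purchased cell hubs of part $j$. Suppose for now that $b_j\le a_j$. Then $Y$ contains at most one cell hub of part $j$ besides the attached hubs.

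The \emph{source} of a bulk node or of a core hub of part $j$ is its group. The source of a connector node or of an item hub of part $j$ is its item of part $j$. Let $u$ have class $U$ and part $j$. We first require $u$ to avoid the keys of the hubs in $Y$, and the keys of the tags of all items that are sources of nodes in $Y\cup\{x\}$. There are at most $9K$ such keys. Given all schemes and sparse sets, this has probability at least $(1-p/\varepsilon)^{9K}$, which is bounded below in terms of $\varepsilon$. It remains to ensure that no source covers $z$ through its scheme or sparse set. These events are independent.

Consider a source other than that of $x$, with $y\le1.1K$ regular nodes and at most three hubs in $Y$. With probability at least $\varepsilon/2$ it uses a sparse set for $u$ and, if it is a group $g$, also $z\notin B_{ug}$. It then fails to cover $z$ if the sparse set avoids the cells of these nodes and hubs, and meets the neighbourhood of the cell of each hub. Neighbourhoods have size $2K$ and pairwise share at most one cell, so this has probability at least an absolute constant. If the source has no hub in $Y$ and $y\le K/3$, we use instead that it fails to cover $z$ with probability at least $1-2y/K\ge e^{-4y/K}$. At most six sources are not of this last kind. So the product over all these sources is bounded below in terms of $\varepsilon$.

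The source of $x$ has at most $3.1K$ regular nodes and at most one hub in $Y$. If it has no hub in $Y$, the same argument gives probability $\Omega(\varepsilon)$. Otherwise it gives $\Omega(\varepsilon\nu/K)$, where $\nu$ counts the neighbours of the cell of the hub that are not cells of those regular nodes. If the hub is a new one, then $\nu\ge2K-1-b\ge0.8K$. If it is the old hub of $x$, then $\nu\ge a-t_j$, where $t_j$ counts the purchased regular nodes of this source that have the cell of a deleted out-neighbour. For a bulk player $t_j=0$, as such a purchase is a twin swap. For a connector node $\sum_jt_j\le2b$, as two connectors share at most two items.

None of these constants depends on $\theta$, and part $j$ has $\varepsilon n_0/L\ge\varepsilon\alpha/\theta$ targets of class $U$. So for small $\theta$ the number of targets lost in this way is at least $2\alpha$ if $a_j=1$ and $b_j\le1$, and at least $2\alpha(a-t_j)/K$ if $a_j=b_j=0$. Add the price $\alpha(b_j-a_j)$. In these two cases, and also when $b_j>a_j$, the result is at least
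\[
\tfrac\alpha4\bigl(a_j+b_j+a/K\bigr)-2\alpha t_j/K .
\]
Summing over $j$ and adding (1), we obtain
\begin{equation}\label{eq:slack}
\Delta C+s\alpha\ \ge\ \varepsilon\alpha|a-b|+\tfrac\alpha4(a'+b'+\theta a)-o(\alpha)(\Sigma+1)\ \ge\ c\,\alpha\Sigma-o(\alpha),
\end{equation}
where $c>0$ depends only on $\varepsilon$ and $\theta$. This finishes the proof if $s=0$ or $\Sigma\ge\sqrt K$.

\emph{(3) Targets in a key.} Let $\Sigma<\sqrt K$, and let $x$ delete its attachment to $h$. The groups of $\key(h)$ contain $(1+o(1))\,p\varepsilon n_0>10\alpha$ nodes, and none of them was counted in (2). For these groups the code of the connector is empty and $x$ is not exposed. So the connector does not cover them, and the own cell hubs of $x$ can cover them only through their keys. These $L$ hubs have distinct values of $j_h$. Hence at most one of them ever shares a tag with $h$, and it does so in at most two parts. Together they cover at most a fraction $Lp+2/L\le1/2+o(1)$ of $\key(h)$.

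Each purchased node, and the other attached hub, covers a fraction $O_q(1/K)$ of $\key(h)$. For a regular node this holds in either kind of scheme or code. A hub is limited to its own part or index, to two parts with equal tags, and to an independently chosen key. There are at most $\sqrt K+1$ such nodes. So at least $4\alpha$ further targets are lost, and adding them to \eqref{eq:slack} gives $\Delta C>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By \eqref{eq:dev} and Lemmas~\ref{lem:v} and~\ref{lem:reg}, the network is a \NE. Its diameter is at least $4q$, and $n/\alpha\ge K$. The player $v$ owns $k$ non-bridge links. Since $n/n_0\to1$ as $W\to\infty$, we have $k\ge(1+1/e-21\varepsilon)n/\alpha$ for large $K$ and $W$. Take $\varepsilon\le\varepsilon_0/21$ and $q\ge D$.
\end{proof}

\section{Conclusions}

For equilibria of diameter at least $7$, the largest ratio between the number of non-bridge links of a player and $n/\alpha$ has limit superior $1+1/e$ as $n/\alpha\to\infty$. Requiring a larger constant diameter does not change this value. So the bound of \cite{AM} can be lowered by almost a third, but not down to the value given by the clique of stars.

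Two questions remain open. Our upper bound does not cover diameters up to $6$, where the proof of Lemma~\ref{lem:basic}(a) does not apply. We have also not determined the lower-order term, for which our construction, with its very large parameters, gives little information.

\end{document}
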